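\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fb}{\overline{F}}

\title{How Much Can a More Accurate Ranking Hurt?\\ Selection with Side Information Beyond the Superstar Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A firm picks one candidate after seeing a noisy ranking and a status, such as ``free'' or ``busy'', for each candidate. Donahue, Immorlica and Lucier showed that a more accurate ranking helps the firm when one candidate is a superstar and the others are identical. We show that in general it can hurt a firm that responds optimally, and we determine the worst case. Suppose that the ranking sorts values plus i.i.d.\ noise with a positive log-concave density, that there are $k$ statuses, and that payoffs are nonnegative and nondecreasing in value for each status. Then raising accuracy divides the firm's welfare by at most $k$, and this is the only restriction: every finite sequence of positive welfare levels obeying it arises in some market, up to arbitrarily small error. This holds with i.i.d.\ values for every such noise, including Plackett--Luce, at any prescribed accuracies. For Gaussian noise it also holds with fixed values, at suitably chosen accuracies that are arbitrarily close together. For Plackett--Luce with fixed values, a loss occurs with three candidates and the worst case is $k^{1-o(1)}$. In contrast, when values are i.i.d.\ and all statuses have the same payoff function, the loss is at most an absolute constant, however rich the side information. The reason is that a ranking is then worth a constant fraction of the scores behind it.
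\end{abstract}

\section{Introduction}

Suppose that you have one interview to offer. A platform ranks the applicants, and you can also see which of them are free and which are busy in another job. Busy applicants tend to be better, but they are harder to recruit. One day the platform announces an upgrade: it ranks the same applicants by the same criterion, with less noise. You understand both versions perfectly, you adapt your choice optimally, and no other employer is competing with you. Should you want the upgrade?

Donahue, Immorlica and Lucier \cite{DIL} introduced this setting to study the returns to algorithmic accuracy when the user has information of her own. They showed that an upgrade can work against the candidates and against the platform. For the hiring firm their conclusion was favorable: in the \emph{superstar} setting, with one strong candidate and many identical weak ones, the firm gains \cite[Theorem 2]{DIL}. They carried their results on candidates and on the platform beyond the superstar setting, but not their result on the firm.

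We show that the result on the firm does not carry over. A ranking does two jobs. It sorts candidates who share a status, and accuracy always improves this. It also lets candidates of one status serve as yardsticks for candidates of another. A busy applicant who appears above a long run of free ones may stand out as exceptional. Once a better tool moves the ordinary busy applicants to the top as well, the exceptional one no longer stands out. The second effect can outweigh the first.

\noindent\textbf{Motivation:} It is natural to assume that a better tool at least benefits a rational user, so that any harm must come from competition, externalities or mistakes. Our goal is to find out how much of this assumption survives when the tool reports only an order. We ask which ways of depending on accuracy are possible for the user's welfare, and which features of the side information keep the damage small.

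\noindent\textbf{Summary:} Section \ref{sec:model} gives the model. Throughout, the noise is additive with a positive log-concave density, and payoffs are nonnegative and nondecreasing in value. Section \ref{sec:related} discusses related work. Section \ref{sec:two} treats free/busy statuses. Accuracy can hurt with three candidates in the exact model of \cite{DIL}. The worst case is a factor of exactly two when values are i.i.d., and also when values are fixed and the noise is Gaussian. Section \ref{sec:k} contains the main result. With $k$ statuses, positive numbers $w_1,\dots,w_m$ can be approximated by the firm's welfare at increasing accuracies, in a single market, if and only if
\[
w_i\le k\,w_j\qquad\text{for all } i<j .
\]
Here too the market can have i.i.d.\ values, or fixed values if the noise is Gaussian. For Plackett--Luce with fixed values we prove a loss of $k^{1-o(1)}$. Section \ref{sec:scores} shows that, for i.i.d.\ values, the worst-case loss is of the order of the number of distinct \emph{payoff functions}, regardless of the number of statuses. Section \ref{sec:discuss} concludes. Complete proofs are in the appendices.

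\section{Model, notation, and assumptions}\label{sec:model}

\noindent\textbf{Model and notation:} A \emph{market} has $N$ candidates whose values $V_1,\dots,V_N\ge0$ have a joint distribution with finite support. The two main cases are \emph{fixed values}, as in \cite{DIL}, and \emph{i.i.d.\ values}. Given the values, each candidate $i$ independently receives one of $k$ \emph{statuses} $S_i$, with probabilities that depend only on $V_i$. Picking a candidate of value $v$ and status $s$ pays the firm $u_s(v)$, where $u_s$ is nonnegative and nondecreasing. We write $x_+=\max(x,0)$, and $\E[Z;E]$ for the expectation of $Z$ times the indicator of the event $E$.

All our examples use payoffs of the form
\begin{equation}\label{eq:wage}
u_s(v)=(v-c_s)_+/\gamma_s ,\qquad c_s\ge 0,\quad \gamma_s>0 .
\end{equation}
One can read $c_s$ as a wage that the firm must match if it hires after the interview, and $1/\gamma_s$ as proportional to the chance that an offer is accepted.

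\noindent\textbf{Permutation distribution:} At noise level $\beta\ge0$, candidate $i$ has \emph{score} $X_i=V_i+\beta\varepsilon_i$, and the tool lists candidates by decreasing score. The $\varepsilon_i$ are i.i.d., independent of values and statuses, with a density $f$ that is positive and log-concave on $\mathbb R$. Gumbel noise gives the Plackett--Luce model \cite{Luce,Plackett}, which fills each position in turn with probability proportional to the weights $e^{V_i/\beta}$ of the remaining candidates. A smaller $\beta$ means a \emph{more accurate} tool. At $\beta=0$ the ranking is perfect, and ties are broken by decreasing $\varepsilon_i$.

Let $\Fb(z)=P[\varepsilon_i>z]$. We use two standard consequences of log-concavity. The hazard rate $h=f/\Fb$ is nondecreasing. Also, for $v>v'$ and $\beta>0$,
\begin{equation}\label{eq:mlr}
f\big((x-v)/\beta\big)\big/f\big((x-v')/\beta\big)\quad\text{is nondecreasing in } x .
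\end{equation}
The hazard rate is unbounded for Gaussian noise and bounded for Gumbel noise.

\noindent\textbf{Firm strategy:} The firm knows the market, $f$ and $\beta$. As in \cite{DIL}, it observes only the \emph{status vector}, which lists the statuses in ranked order, and then picks one position. Its \emph{welfare} $W(\beta)$ is the largest expected payoff of any strategy.

\begin{definition}[Free/busy market]
A \emph{free/busy market} has two statuses, with $u_{\rm free}(v)=v$ and $u_{\rm busy}(v)=v/\gamma$ for some $\gamma\ge1$, and the probability of being free is nonincreasing in value.
\end{definition}

With fixed values and Gumbel noise, this is the model of \cite{DIL} with a common busy penalty.

\section{Related work}\label{sec:related}

The model and the question come from \cite{DIL}. So does the observation that the firm need only compare the first free and the first busy candidate. That observation rests on the fact that undoing an inversion makes a ranking more likely, which Kleinberg, Sinanaj and Tardos \cite{KST} prove for all log-concave noise. Kleinberg and Raghavan \cite{KR} use the fact that accuracy improves the top-ranked member of any fixed set. Our Lemmas \ref{lem:first} and \ref{lem:within} restate these facts, and our upper bound of $k$ follows quickly from them. Our main contributions are the converse to that bound and the constant-factor comparison between rankings and scores. To our knowledge, no earlier work shows or bounds a loss from accuracy for an optimizing firm in this model.

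Other harms from accuracy arise through competition. Firms may all adopt a more accurate common ranking and end up worse off \cite{KR}, with a tight price of anarchy of two \cite{KST}. Better representations can also lower users' welfare when predictors compete \cite{JJSH}. Our firm acts alone. In work on human--algorithm curation \cite{DGK,SSDC}, a noisy person picks her apparent favorite from a shortlist, and a misaligned algorithm can help her \cite{SSDC}. Our firm is Bayes-optimal and sees the whole list.

In the comparison of experiments, less log-concave noise is more informative for monotone decision problems \cite{Lehmann}, a weaker requirement than Blackwell's \cite{Blackwell}. Lemma \ref{lem:scores} is an application of Lehmann's argument. Our results measure how badly its conclusion fails when only the order of the scores is reported. Meyer \cite{Meyer} and Drugov, Meyer and M\"oller \cite{DMM} show that an organization learning from ordinal contests can gain by biasing them. This is close in spirit to our yardstick effect, although our tool is unbiased at every noise level. Azizzadenesheli et al.\ \cite{ADMPZ} compare selection from noisy scores with selection from true values, whereas we compare rankings with noisy scores. The first step of that comparison is the ex ante relaxation from Bayesian mechanism design \cite{CHMS,Alaei}.

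\section{Free or busy: accuracy can hurt the firm}\label{sec:two}

We start with a reduction of the firm's problem that holds for any number of statuses. Let $U_s$ be the payoff of the highest-ranked candidate of status $s$, or $0$ if there is none.

\begin{lemma}\label{lem:first}
In every market, some optimal strategy chooses a status $s$ as a function of the status vector and picks the highest-ranked candidate of that status.
\end{lemma}

Any two candidates with fixed values form a superstar market, so the following example is as small as it can be.

\begin{theorem}\label{thm:three}
Consider the Plackett--Luce free/busy market with fixed values $4,3,1$, in which the first two candidates are always busy, the third is always free, and $\gamma=35/9$. Then $W(1/\ln 8)<W(1/\ln 4)$.
\end{theorem}

The firm gains from picking a busy candidate only when the free one is ranked between the two busy ones. That pattern is evidence that the busy ones are in the right order, and the more accurate tool produces it less often. The loss in this example is small, but in larger markets it can approach one half.

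\begin{theorem}\label{thm:two}
In every free/busy market, $W(\beta)\le 2W(\beta')$ whenever $\beta>\beta'\ge0$. For every $\eta>0$, the inequalities $W(\beta')>0$ and $W(\beta)\ge(2-\eta)W(\beta')$ hold in each of the following.
\begin{enumerate}
\item[(a)] Some free/busy market with i.i.d.\ values, for any given $f$ and any given $\beta>\beta'\ge0$.
\item[(b)] Some free/busy market with fixed values taking three distinct levels, for some $\beta'<\beta<(1+\eta)\beta'$, provided that $f$ has unbounded hazard rate.
\end{enumerate}
\end{theorem}

By (a), a \emph{perfect} ranking can be worth about half as much as a noisy Plackett--Luce ranking. By (b), an arbitrarily small improvement of a Gaussian tool can do the same damage.

For intuition, take $\gamma$ large. There is a huge crowd of free candidates of value $1$, and a large but much smaller crowd of busy candidates of slightly higher value. With probability $1/\gamma$ there is also a busy star of value $\gamma^2$. The first free and the first busy candidate are each worth about $1$ in expectation. Under a noisy tool, the free crowd takes the top of the list by sheer numbers, unless the star is present. Simply following the ranking then earns about $2$. Under an accurate tool, the top of the list is busy with or without the star, and the status vector says almost nothing about which case has occurred. No strategy earns much more than $1$.

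\section{Beyond free or busy: the possible welfare curves}\label{sec:k}

\subsection{The only constraint on welfare}

Within one status, accuracy behaves as expected.

\begin{lemma}\label{lem:within}
For every status $s$, $\E[U_s]$ is nonincreasing in $\beta$.
\end{lemma}

Welfare lies between the largest of these $k$ expectations and their sum, which gives the following bound.

\begin{theorem}\label{thm:upper}
In every market with $k$ statuses, $W(\beta)\le k\,W(\beta')$ whenever $\beta>\beta'\ge0$.
\end{theorem}

This argument ignores everything that the firm can infer from the status vector, so one might expect it to be loose. Our main theorem shows that, over the class of all markets, nothing can be added to it.

\begin{theorem}\label{thm:main}
Let $k,m\ge2$ and $\eta>0$. Let $w_1,\dots,w_m>0$ satisfy $w_i\le k\,w_j$ for all $i<j$.
\begin{enumerate}
\item[(a)] For any $f$ and any $\beta_1>\dots>\beta_m\ge0$, there is a market with i.i.d.\ values and $k$ statuses such that $|W(\beta_j)-w_j|<\eta$ for all $j$.
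\item[(b)] If $f$ has unbounded hazard rate, there are noise levels $1+\eta>\beta_1>\dots>\beta_m>1$ and a market with fixed values and $k$ statuses such that $|W(\beta_j)-w_j|<\eta$ for all $j$.
\end{enumerate}
In both cases the payoffs have the form \eqref{eq:wage}.
\end{theorem}

For example, welfare can fall at every one of a long series of upgrades. It can also fall by a factor close to $k$ and recover, any finite number of times.

\begin{proof}[Proof sketch]
We stack $k-1$ bands of candidates, each with its own rare star. Each band contains $m$ crowds, whose sizes and values are chosen so that crowd $j$ fills the top of the band at noise level $\beta_j$. A fraction $q_j$ of that crowd shares the star's status. The numbers $q_j$ are free parameters, so we control separately at each noise level how well the stars are hidden. The main step shows that the rest of the status vector reveals almost nothing. Welfare then tends to $B_j\sum_{i=0}^{k-1}(1-q_j)^i$, where $B_1<\dots<B_m$ are arbitrary positive numbers.
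\end{proof}

\subsection{Plackett--Luce with fixed values}

Theorem \ref{thm:main} does not cover Gumbel noise with fixed values. For that case a different construction shows that Theorem \ref{thm:upper} has the right exponent.

\begin{theorem}\label{thm:pl}
Fix $\beta>\beta'>0$. For every large $k$ there is a Plackett--Luce market with fixed values and $k$ statuses such that
\[
\frac{W(\beta)}{W(\beta')}\ \ge\ k\cdot\exp\Big(-O\big(\sqrt{\log k\,\log\log k}\big)\Big),
\]
where the implied constant depends only on $\beta/\beta'$.
\end{theorem}

Here the firm reasons by elimination. Under the noisy tool, weak candidates appear at a steady rate and act as a clock. If several of them pass before anyone with a star's usual status appears, that star probably has an unusual status. The accurate tool sends the weak candidates down the list and so removes the clock.

\section{Rankings versus scores}\label{sec:scores}

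The factor $k$ might suggest that better-informed firms have more to lose. For i.i.d.\ values we show that the size of the worst-case loss is set by differences in payoffs, however much information the statuses carry. Let $C(\beta)\ge W(\beta)$ be the firm's optimal welfare when the list also displays every score.

\begin{lemma}\label{lem:scores}
In every market with i.i.d.\ values, $C(\beta)\le C(\beta')$ whenever $\beta>\beta'>0$.
\end{lemma}

So accuracy can hurt only as much as hiding the scores does. The next theorem bounds that cost.

\begin{theorem}\label{thm:const}
Suppose that values are i.i.d.\ and that there are at most $d$ distinct functions among the payoffs $u_s$. Then $C(\beta)\le 43\,d\,W(\beta)$ for every $\beta>0$.
\end{theorem}

The bound does not depend on $N$, on the number of statuses, or on how statuses are related to values. It is achieved by a form of the window strategies of \cite{DIL}. Among candidates who share a payoff function, each status gets its own window at the top of the list, and the firm picks uniformly among those who lie inside their windows. The windows are about one third of the depth that a firm seeing scores would use. This keeps the expected number of wrongly admitted candidates bounded, summed over all statuses. Log-concavity ensures that the shorter windows still catch a constant share of the valuable candidates.

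\begin{corollary}\label{cor:const}
Under the assumptions of Theorem \ref{thm:const}, $W(\beta)\le 43\,d\,W(\beta')$ whenever $\beta>\beta'>0$. The factor $43d$ cannot be replaced by any number smaller than $\max(2,d)$.
\end{corollary}

\section{Discussion}\label{sec:discuss}

\noindent\textbf{Welfare of the firm:} In \cite{DIL}, accuracy creates a tension between the firm and the other participants. Outside the superstar setting the firm can lose as well. With $k$ statuses it keeps a $1/k$ share of its welfare, and there is no further general guarantee. These are worst-case statements: the extreme markets have very large pools and rare, very valuable stars.

\noindent\textbf{Implications:} A tool that orders every pair of candidates more reliably can still be less useful, so accuracy alone does not certify an upgrade. Displaying scores removes the problem for i.i.d.\ values, by Lemma \ref{lem:scores}. For Gaussian and Gumbel noise it does so in every market, because a noisier score can then be simulated by adding independent noise to a more accurate one (see \cite{Cardell} for the Gumbel case).

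\noindent\textbf{Extensions:} Three questions remain open. For Plackett--Luce free/busy markets with fixed values, we show only that the worst-case factor lies in $(1,2]$. For i.i.d.\ values with a common payoff function, we place it between $2$ and $43$. Finally, we do not know whether Theorem \ref{thm:const} holds for fixed values, where the firm can reason by elimination.

\appendix

\section{Proofs for Section \ref{sec:two}}

\begin{proof}[Proof of Lemma \ref{lem:first}]
The case $\beta=0$ is immediate. For $\beta>0$, condition on every candidate's value and status. Fix a status vector and two positions that have the same status in it. Pair up the rankings that produce this vector by swapping the candidates in those two positions. Exchanging the two scores and applying \eqref{eq:mlr} shows that, in each pair, the ranking with the higher value in the earlier position is at least as likely. So the earlier position has at least as large an expected payoff given the status vector.
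\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:three}]
Candidates $1,2,3$ pay $36/35$, $27/35$ and $1$. By Lemma \ref{lem:first}, summing over status vectors $I$,
\[
35\,(W(\beta)-1)=\sum_I\big(P[I,\ 1\text{ above }2]-8\,P[I,\ 2\text{ above }1]\big)_+ .
\]
With $y=e^{1/\beta}>1$, the weights are proportional to $y^3,y^2,1$. The odds that $1$ is above $2$ equal $y$ when the free candidate is first, and $(y^3+1)/(y^2+1)<y$ when it is last. For $y\le8$ these two vectors contribute nothing. The remaining vector gives
\[
35\,(W(\beta)-1)=\frac1{y^3+y^2+1}\left(\frac{y^3}{y^2+1}-\frac{8y^2}{y^3+1}\right)_+ .
\]
At $y=4$ this is $\frac1{81}\big(\frac{64}{17}-\frac{128}{65}\big)>0.022$. At $y=8$ it is $\frac1{577}\big(\frac{512}{65}-\frac{512}{513}\big)<0.012$.
\end{proof}

Theorem \ref{thm:two} is deduced from the general construction at the end of Appendix \ref{app:main}.

\section{Proofs for Section \ref{sec:k}}

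\subsection{The upper bound}

\begin{proof}[Proof of Lemma \ref{lem:within}]
Fix all values, statuses and noise terms. Let $i$ and $i'$ be the first candidates of status $s$ at levels $\beta>\beta'$ respectively. Then
\[
\beta(\varepsilon_{i'}-\varepsilon_i)\le V_i-V_{i'}\le\beta'(\varepsilon_{i'}-\varepsilon_i).
\]
Hence $\varepsilon_{i'}\le\varepsilon_i$, and so $V_i\le V_{i'}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By Lemma \ref{lem:first} and nonnegativity, $\max_s\E_\beta[U_s]\le W(\beta)\le\sum_s\E_\beta[U_s]$ at every noise level. Lemma \ref{lem:within} then gives $W(\beta)\le\sum_s\E_{\beta'}[U_s]\le kW(\beta')$.
\end{proof}

\subsection{Realizing a welfare curve}\label{app:main}

We use a standard second-moment bound, which says that one unusual individual can hide in a crowd.

\begin{lemma}\label{lem:plant}
Let $Y_1,\dots,Y_n$ be i.i.d.\ with law $\nu$, and let $\nu'$ have density at most $L$ with respect to $\nu$. Replacing one $Y_i$ by an independent draw from $\nu'$ changes the law of any symmetric function of $Y_1,\dots,Y_n$ by at most $\sqrt{L/n}$ in total variation.
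\end{lemma}
\begin{proof}
By symmetry we may replace a uniformly random coordinate. The likelihood ratio is then $\frac1n\sum_i\frac{d\nu'}{d\nu}(Y_i)$, which has mean $1$ and variance at most $L/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{Step 1: targets.} The function $g(q)=\sum_{i=0}^{k-1}(1-q)^i$ decreases continuously from $k$ to $1$ on $[0,1]$. The numbers $\min_{l\ge j}w_l$ are nondecreasing in $j$, and $w_j/\min_{l\ge j}w_l\in[1,k]$. So we can choose $0<B_1<\dots<B_m$ and $q_1,\dots,q_m\in(0,1)$ with $|B_jg(q_j)-w_j|<\eta/2$. We build markets indexed by an integer $A\to\infty$ in which
\[
W(\beta_j)\to B_j\,g(q_j)\qquad\text{for every } j .
\]
Asymptotic notation refers to this limit.

\medskip\noindent\textbf{Step 2: bands and crowds.} The construction uses positive numbers $b$, $t$ and $\kappa\le b/A$. They are chosen in Step 3, along with the noise levels in part (b). Put $\bar\beta_l=(\beta_l+\beta_{l+1})/2$ for $1\le l<m$, and define
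\[
a_l=\kappa B_l,\qquad z_m=b-a_m,\qquad z_l=z_{l+1}+\frac{a_{l+1}-a_l}{\bar\beta_l},\qquad M_l=\big\lceil A/\Fb(z_l)\big\rceil .
\]
The statuses are $0,1,\dots,k-1$. For $s=1,\dots,k-1$, \emph{band} $s$ has base $c_s=(k-1-s)\Delta$, and we measure values and scores within the band from $c_s$. The band contains \emph{crowds} $l=1,\dots,m$. Crowd $l$ has size $M_l$ and value $a_l$, and each of its members has status $s$ with probability $q_l$ and status $0$ otherwise. The band also contains \emph{stars}, described in Step 3, which always have status $s$. For $s\le k-2$, \emph{separator} $s$ consists of $A$ candidates of value $c_s-\Delta/2$ and status $s$. In terms of unshifted values, the payoffs are
\[
u_0(v)=(v-c_1)_+/\kappa,\qquad u_s(v)=\sqrt A\,(v-c_s)_+/b\quad(s\ge1).
\]
A candidate of status $0$ pays at most $B_m$. A non-star of status $s\ge1$ pays at most $B_m/\sqrt A$.

In part (b) the group sizes are exact. In part (a) they are nominal: $N$ is their total rounded up, and each candidate independently joins a group with probability proportional to its nominal size. Each expected size is then between $1$ and $1+o(1)$ times the nominal one. In both parts the candidates are independent.

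The spacing $\Delta$ is chosen last. Once it is large, the candidates' payoffs do not depend on it. As $\Delta\to\infty$, the list consists of band $1$, separator $1$, band $2$, and so on, with probability tending to one. Payoffs are bounded for fixed $A$, so at an arbitrarily small cost in welfare we may assume that the blocks always appear in this order.

At level $\beta_j$, call a member of crowd $j$ a \emph{leader} if its noise term exceeds $z_j$, and put $x_j=a_j+\beta_jz_j$. The number of leaders in a band is binomial with mean at least $A$. We have
\[
(a_l+\beta_jz_l)-(a_{l+1}+\beta_jz_{l+1})=(a_{l+1}-a_l)(\beta_j/\bar\beta_l-1),
\]
which is positive for $l\ge j$ and negative for $l<j$. Let $D>0$ be the least absolute value of this expression over all $j$ and $l$. Then $a_l+\beta_jz_l\le x_j-D$ for all $l\ne j$. Since $h$ is nondecreasing and $z_l\ge z_m$, we have $\Fb(z_l+x)\le\Fb(z_l)e^{-h(z_m)x}$ for $x\ge0$. Therefore, in each band, the expected number of members of crowds $l\neq j$ scoring above $x_j$, plus the expected number of leaders scoring above $x_j+t$, is at most
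\[
\xi=2mA\exp\big(-h(z_m)\min(D,t)/\beta_1\big).
\]
(If $\beta_j=0$, then $j=m$ and both numbers are zero.)

\medskip\noindent\textbf{Step 3: stars.} We choose the remaining parameters so that the following hold in every band at every level $\beta_j$.
\begin{enumerate}
\item[(i)] $\xi=o(1)$.
\item[(ii)] The expected number of stars scoring at least $x_j$ is $o(1)$, and the expected total payoff of all stars is $O(\sqrt A)$.
\item[(iii)] The expected total payoff of stars scoring at least $x_j$ tends to $B_j$. So does that of stars scoring above $x_j+t$.
\end{enumerate}

\emph{Part (a).} Take $b=A^2$ and $\kappa=t=A$. Then $D=\Theta(A)$ and $h(z_m)\ge h(0)>0$, which gives (i). Also $x_j=\beta_jA^2+O(A)$. Put $B_0=0$ and $\bar\beta_0=\beta_1+1$. For $l=1,\dots,m$, stars of type $l$ have value $\bar\beta_{l-1}A^2$, hence payoff $\bar\beta_{l-1}\sqrt A$, and nominal size
\[
(B_l-B_{l-1})\big/\big(\bar\beta_{l-1}\sqrt A\big).
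\]
This gives (ii). If $l\le j$, then $\bar\beta_{l-1}>\beta_j$, so a star of type $l$ scores above $x_j+t$ with probability $1-o(1)$. If $l>j$, then $\bar\beta_{l-1}<\beta_j$, so it scores below $x_j$ with probability $1-o(1)$. Since $\sum_{l\le j}(B_l-B_{l-1})=B_j$, (iii) follows.

\emph{Part (b).} Each band has exactly one star, of value $b$ and hence payoff $\sqrt A$. Define $\tau_1>\dots>\tau_m>0$ by $\Fb(\tau_j)=B_j/\sqrt A$. For a number $0<\alpha\le1/A$, put
\[
\beta_j=1+\tau_j/b,\qquad\kappa=\alpha b,\qquad t=\alpha .
\]
Then $b-a_j-z_j=\sum_{l=j}^{m-1}(a_{l+1}-a_l)(1-1/\bar\beta_l)$ lies in $[0,\alpha B_m\tau_1]$, and $z_j/b$ lies in $[1-\alpha B_m,1]$. Since $x_j=a_j+z_j+\tau_jz_j/b$, we get
\[
|x_j-b-\tau_j|\le2\alpha B_m\tau_1 .
\]
The star scores above $x$ with probability $\Fb((x-b)/\beta_j)$. For each $A$, choose $\alpha$ so small that, for all large $b$, this probability is within $1/A$ of $B_j/\sqrt A$ at both $x=x_j$ and $x=x_j+t$. This gives (ii) and (iii). Now hold $A$ and $\alpha$ fixed and let $b\to\infty$. Then $D$ tends to the positive limit
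\[
\alpha\min_{j,l}\,(B_{l+1}-B_l)\,\big|\tau_j-(\tau_l+\tau_{l+1})/2\big|,
\]
while $h(z_m)\to\infty$ because the hazard rate is unbounded. So we can choose $b$ with $\xi\le1/A$ and $\beta_1<1+\eta$.

In both parts, different groups have different values once $A$ and $\Delta$ are large. Thus status probabilities depend only on value, as the model requires.

\medskip\noindent\textbf{Step 4: typical outcomes.} Fix $j$, and write $B=B_j$ and $q=q_j$. Call an outcome \emph{typical} if every separator is nonempty and, in every band, only leaders score above $x_j$, no leader scores above $x_j+t$, and both of the band's statuses occur among its leaders. By (i) and (ii) this has probability $1-o(1)$, and the same is true after deleting any one fixed candidate. In a typical outcome each band begins with its leaders. (When $\beta_j=0$ this uses the tie-breaking rule.)

Let $H_1$ be the event that the first position has status $1$. For $s\ge2$, let $H_s$ be the event that the last occurrence of status $s-1$ is immediately followed by status $s$. These events are determined by the status vector. In a typical outcome, $H_s$ says that the first leader of band $s$ has status $s$. Hence, in the limit, $H_1,\dots,H_{k-1}$ are independent and each has probability $q$. Also $U_0=B$ in a typical outcome, and $U_0$ is bounded, so
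\begin{equation}\label{eq:safe}
\E|U_0-B|=o(1).
\end{equation}

\medskip\noindent\textbf{Step 5: the firm learns only the events $H_s$.} We claim that for $s\ge1$, uniformly over events $E$ determined by the status vector,
\begin{equation}\label{eq:key}
\E[U_s;E]=B\cdot P[E\mid H_s]+o(1).
\end{equation}
Call a star of band $s$ a \emph{winner} if it scores above $x_j+t$. Non-stars contribute $o(1)$ to $\E[U_s]$. By (iii), so do stars scoring in $[x_j,x_j+t]$. A star scoring below $x_j$ is first in its status only if no other candidate is a leader of status $s$. This has probability at most $e^{-q(A-1)}$, independently of the star, so by (ii) these stars also contribute $o(1)$. Only winners remain, and their expected total payoff tends to $B$.

Let $P^*$ be the law obtained by conditioning a particular candidate $i$ to be a winner of a particular value. The other candidates are unaffected, so they are typical with probability $1-o(1)$. In that case $i$ is first in its band and first in its status. It therefore suffices to prove, uniformly in these choices and in $E$, that
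\begin{equation}\label{eq:star}
P^*[E]=P[E\mid H_s]+o(1).
\end{equation}

Let $P^+$ be the law in which candidate $i$ is instead a member of crowd $j$ of band $s$, conditioned to be a leader. Given everything else, the statuses of that band's leaders are i.i.d., equal to $s$ with probability $q$. Suppose the other candidates are typical and include $n$ leaders of band $s$. Under $P^*$ the band begins with status $s$ followed by $n$ leader statuses. Under $P^+$ it begins with $n+1$ leader statuses. The rest of the vector is the same. Since $q>0$ is fixed,
\[
P^*[E]=P^+[E\mid H_s]+o(1).
\]
It remains to show that the laws of the status vector under $P^+$ and $P$ are within $o(1)$ in total variation.

In part (a), apply Lemma \ref{lem:plant} to the $N$ triples of value, noise and status, where $\nu'$ is $\nu$ conditioned on being a leader of band $s$. Then $L/N$ is the reciprocal of the expected number of such leaders, so it is at most $1/A$.

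In part (b), let $P^\circ$ be the law in which the star of band $s$ is replaced by one more ordinary member of crowd $j$. We apply Lemma \ref{lem:plant} twice to the $M_j+1$ score--status pairs of this enlarged crowd. First let $\nu'$ be the law of a leader. Then $L=1/\Fb(z_j)\le M_j/A$, so $P^+$ is within $o(1)$ of $P^\circ$. Next let $\nu'$ be the law of the star conditioned to score below $x_j$, an event of probability $1-o(1)$. By \eqref{eq:mlr} the density ratio is largest at the score $x_j$, so we may take
\[
L=\frac{2\sup f}{q\,f(z_j)}=\frac{2\sup f}{q\,h(z_j)\Fb(z_j)}\le\frac{2\sup f}{q\,h(0)}\cdot\frac{M_j}{A}.
\]
So $P$ is also within $o(1)$ of $P^\circ$. This proves \eqref{eq:star}, and hence \eqref{eq:key}.

\medskip\noindent\textbf{Step 6: welfare.} By Lemma \ref{lem:first}, we may describe a strategy by the events $E_0,\dots,E_{k-1}$ on which it chooses each status. By \eqref{eq:safe} and \eqref{eq:key}, uniformly over strategies, it earns
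\[
B\Big(P[E_0]+\frac1q\sum_{s\ge1}P[E_s\cap H_s]\Big)+o(1).
\]
The main term is maximized by choosing some $s$ for which $H_s$ holds if there is one, and status $0$ otherwise. Therefore
\[
W(\beta_j)\to B\Big((1-q)^{k-1}+\frac{1-(1-q)^{k-1}}q\Big)=B\,g(q).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
The upper bound is Theorem \ref{thm:upper}. For the examples, use the construction above with $k=m=2$, with $B_1<B_2$ close to $1$, $q_1$ close to $0$ and $q_2$ close to $1$. The limiting ratio $B_1g(q_1)/(B_2g(q_2))$ is then as close to $2$ as we wish. There is one band, with $c_1=0$, and no separator. Call status $0$ free and status $1$ busy. In order of value, the busy probabilities are $q_1<q_2<1$, the last for the stars. Multiplying all payoffs by $\kappa$ gives $u_0(v)=v$ and $u_1(v)=v/\gamma$, with $\gamma=b/(\kappa\sqrt A)\ge1$. In part (b) the only values are $a_1$, $a_2$ and $b$.
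\end{proof}

\subsection{Plackett--Luce with fixed values}

\begin{proof}[Proof of Theorem \ref{thm:pl}]
Put $\lambda=\beta/\beta'>1$ and
\[
L=k-2,\quad\delta=\frac1{4L},\quad T=\lceil\log_2(4L)\rceil,\quad n=\Big\lceil\sqrt{\tfrac{\log L}{\log\log L}}\,\Big\rceil,\quad\omega=\frac1{4Tn},\quad q=L^{-1/n}.
\]
The statuses are $1,\dots,L$, \emph{plain} and \emph{marked}. Band $s\in\{1,\dots,L\}$ has one star, $n$ rivals and $M$ markers, where $M>4Tn$. Choose their values so that their weights at level $\beta$ are in the ratio $1:\omega:1/M$. The star has status $s$ with probability $\delta$, each rival has status $s$ with probability $q$, and otherwise they are plain. Markers are always marked. Plain and marked candidates pay $0$. Status $s$ has a payoff of the form \eqref{eq:wage} under which the rivals of band $s$ pay $0$ and its star pays $1$.

As before, we shift the bands so far apart that, at an arbitrarily small cost, they may be assumed to appear in order. Their sizes are known, so the firm sees $L$ independent status vectors. We use the fact that the ranking restricted to any subset of candidates is again Plackett--Luce.

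\medskip\noindent\textbf{The noisy tool.} Say that a band raises an \emph{alarm} if at least $T$ of its markers precede all its plain candidates. The chance that $T$ markers precede the star is at most $2^{-T}\le\delta$. So each band raises an alarm with probability at most $2\delta$.

Now suppose that the star of band $s$ has status $s$. Some rival precedes it with probability at most $n\omega\le1/8$. Some rival precedes the $T$th marker with probability at most $Tn\omega/(1-T/M)\le1/3$. So with probability at least $1/2$, the band raises an alarm and the star is first in its status. Independently, no other band raises an alarm with probability at least $1-2\delta L=1/2$. The firm can pick the first candidate of status $s$ whenever band $s$ raises the only alarm. Hence
\[
W(\beta)\ge\delta L/4 .
\]

\medskip\noindent\textbf{The accurate tool.} At level $\beta'$ the weights are in the ratio $1:\omega^\lambda:M^{-\lambda}$. The markers of a band have total weight $M^{1-\lambda}$, which tends to $0$ as $M\to\infty$. Taking $M$ large, we may assume at an arbitrarily small cost that they come last in their band. The firm then learns only the pattern of the first $n+1$ statuses in each band.

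The star occupies each of these $n+1$ positions with probability at least $p=(\omega^\lambda/2)^n$, because this probability is a product of at most $n$ factors, each at least $\omega^\lambda/2$. Consider a pattern with $r$ entries equal to $s$, where $1\le r\le n$. Then
\begin{align*}
P[\text{pattern, star has status } s]&\le\delta\,q^{r-1}(1-q)^{n+1-r},\\
P[\text{pattern, star is plain}]&\ge p\,(1-\delta)\,q^{r}(1-q)^{n-r}.
\end{align*}
Given such a pattern, every position in the band has expected payoff at most $2\delta/(pq)$. A pattern with $r=0$ pays nothing. The pattern with $r=n+1$ has probability $\delta q^n=\delta/L$ in each band, so it appears somewhere with probability at most $\delta$. Hence
\[
W(\beta')\le\delta+\frac{2\delta}{pq}\le\frac{3\delta}{pq}.
\]
Up to the arbitrarily small errors above, $W(\beta)/W(\beta')\ge Lpq/12$. Finally,
\[
\log\frac1{pq}=\frac{\log L}n+n\log\big(2(4Tn)^\lambda\big)=O\big(\sqrt{\log L\,\log\log L}\big).\qedhere
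\]
\end{proof}

\section{Proofs for Section \ref{sec:scores}}

With i.i.d.\ values, put $G_i=\E[u_{S_i}(V_i)\mid X_i,S_i]$. The $G_i$ are independent, and $C(\beta)=\E[\max_iG_i]$. By \eqref{eq:mlr}, $G_i$ is nondecreasing in $X_i$ for each status.

\begin{proof}[Proof of Lemma \ref{lem:scores}]
Use primes for quantities at level $\beta'$. Fix a number $\theta$ and condition on $S_i=s$. Up to a null set, the event $G_i>\theta$ has the form $X_i>x$ for some $x\in[-\infty,\infty]$. Choose $v_0$ such that, among the possible values, $u_s(v)\ge\theta$ for $v>v_0$ and $u_s(v)\le\theta$ for $v<v_0$. Put $x'=v_0+(\beta'/\beta)(x-v_0)$. Given $V_i=v$, the event $X_i'>x'$ is at least as likely as $X_i>x$ if $v\ge v_0$, and at most as likely if $v\le v_0$. Thus, conditionally on $s$,
\[
\E(G_i-\theta)_+=\E[u_s(V_i)-\theta;X_i>x]\le\E[u_s(V_i)-\theta;X_i'>x']\le\E(G_i'-\theta)_+ .
\]
Averaging over $s$ gives $\E\max(G_i,\theta)\le\E\max(G_i',\theta)$ for every $\theta$. Now replace $G_i$ by $G_i'$ one candidate at a time, taking $\theta$ to be the maximum over the other candidates.
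\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:const}]
Let the firm that sees scores pick a candidate with the largest $G_i$, breaking ties uniformly. Fix one payoff function $u$, and call a candidate a \emph{member} if its status has this payoff function. Let $C_u$ be the part of $C(\beta)$ earned from members, and write $W=W(\beta)$. It suffices to prove $C_u\le43W$. We may assume that $\Lambda=N\cdot P[1\text{ is a member}]$ is positive.

\medskip\noindent\textbf{Step 1: depths.} Define the \emph{depth} of candidate $i$ as $Y_i=T(X_i)$, where
\[
T(x)=N\cdot P[1\text{ is a member},\ X_1>x].
\]
The map $T$ is a decreasing bijection from $\mathbb R$ to $(0,\Lambda)$, and the expected number of members of depth below $y$ is $y$. Let $\varphi_v$ be the density of $Y_1$ given $V_1=v$. Conditioning also on the status does not change it. Put $n_v=N\cdot P[1\text{ is a member},\ V_1=v]$, and consider only values with $n_v>0$. A member of depth $y$ has value $v$ with probability $n_v\varphi_v(y)$. Define
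\[
\mu(y)=\sum_vu(v)\,n_v\varphi_v(y),\qquad\ell_v(y)=\sum_{v'\le v}n_{v'}\varphi_{v'}(y)\in(0,1],
\]
and set $\mu(y)=0$ for $y\ge\Lambda$. By \eqref{eq:mlr}, both $\mu$ and $\varphi_v/\ell_v$ are nonincreasing. Since $u$ is nonnegative and nondecreasing, $u(v)(1-\ell_v(y))\le\mu(y)$, that is,
\begin{equation}\label{eq:markov}
u(v)\,\ell_v(y)\ge u(v)-\mu(y).
\end{equation}
A member of depth $y$ is the highest-ranked member with probability at least $1-y$. The firm can always pick the highest-ranked member, so
\begin{equation}\label{eq:top}
\int_0^1(1-y)\,\mu(y)\,dy\le W .
\end{equation}

\medskip\noindent\textbf{Step 2: relaxation.} For each member status $s$, choose $t_s\in[0,\Lambda]$ so that $P[Y_1<t_s\mid S_1=s]$ equals the probability, given $S_1=s$, that the firm that sees scores picks candidate $1$. Call a member \emph{qualified} if its depth is below the threshold of its status. Let $Q$ be the event that candidate $1$ is a qualified member. Only one candidate is picked, and $G_1$ is nonincreasing in depth for each status. Therefore
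\begin{equation}\label{eq:exante}
N\cdot P[Q]\le1,\qquad C_u\le N\cdot\E[u(V_1);Q].
\end{equation}

\medskip\noindent\textbf{Step 3: a window strategy.} \emph{Flag} a member of status $s$ if at most $t_s/3$ members are ranked above it. Pick a flagged member uniformly at random, or anyone if there are no members. This strategy uses only the status vector.

Let $Z$ be the number of members that would be flagged if candidate $1$ were deleted. The qualified ones contribute at most $1$ to $\E Z$. For each $j\ge0$, at most one member has exactly $j$ members above it. If that member is flagged but not qualified, its depth is at least $3j$. For $j\ge1$ this requires that $3j<\Lambda\le N$, and that the number $R_j$ of members of depth below $3j$ among candidates $2,\dots,N$ is at most $j$. The variable $R_j$ is binomial with mean $3j(N-1)/N\ge3j-1$, so
\[
P[R_j\le j]\le3^j\,\E\big[3^{-R_j}\big]\le3^je^{-2(3j-1)/3}.
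\]
These bounds sum over $j\ge1$ to $3e^{2/3}/(e^2-3)<4/3$. The case $j=0$ contributes at most $1$. Hence $\E[1+Z]\le13/3$.

Now condition on candidate $1$ being a member of value $v$, status $s$ and depth $y$. Write $t=t_s$ and $r=\max(1,t/3)$. If the candidate is not flagged, at least $r$ members are above it. By Markov's inequality, the event $\Phi$ that it is flagged has probability at least $(1-y/r)_+$. At most $Z$ other members are flagged, and $Z$ is independent of candidate $1$. By the Cauchy--Schwarz inequality, candidate $1$ is picked with probability at least
\begin{equation}\label{eq:pick}
\E\Big[\frac1{1+Z};\Phi\Big]\ge\frac{P[\Phi]^2}{\E[1+Z]}\ge\frac3{13}\,\psi(y),\qquad\text{where }\psi(y)=(1-y/r)_+^2 .
\end{equation}

\medskip\noindent\textbf{Step 4: the windows retain value.} We claim that
\begin{equation}\label{eq:claim}
u(v)\int_0^t\psi\,\varphi_v\ \ge\ \frac{u(v)-4W}9\int_0^t\varphi_v .
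\end{equation}
This is trivial if $u(v)\le4W$. It also holds if $t\le2/3$, since then $\psi\ge1/9$ on $[0,t]$. So assume that $u(v)>4W$ and $t>2/3$, and put $J=\int_0^t\psi$. If $t\ge1$, then $t\ge r$ and $J=r/3$. If $2/3<t<1$, then $r=1$ and $J\ge26/81$. In both cases $J\ge t/9$ and $J\ge r/4$. Since $r\ge1$ and $\mu$ is nonincreasing, \eqref{eq:top} gives
\[
\int_0^t\psi\,\mu\le r\int_0^1(1-y)^2\mu(ry)\,dy\le rW\le4JW .
\]
Together with \eqref{eq:markov}, this yields $u(v)\int_0^t\psi\,\ell_v\ge J\,(u(v)-4W)$.

The functions $\psi$ and $\varphi_v/\ell_v$ are both nonincreasing. Chebyshev's integral inequality for the measure $\ell_v(y)\,dy$ on $[0,t]$ therefore gives
\[
\int_0^t\psi\,\varphi_v\ \ge\ \frac{\int_0^t\psi\,\ell_v}{\int_0^t\ell_v}\int_0^t\varphi_v\ \ge\ \frac1t\int_0^t\psi\,\ell_v\cdot\int_0^t\varphi_v .
\]
Multiplying by $u(v)$ and using $J/t\ge1/9$ proves \eqref{eq:claim}.

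\medskip\noindent\textbf{Step 5: conclusion.} Combine \eqref{eq:pick} and \eqref{eq:claim}, average over $v$ and $s$, and sum over the $N$ candidates. By \eqref{eq:exante},
\[
W\ge\frac1{39}\,N\cdot\E[u(V_1)-4W;Q]\ge\frac{C_u-4W}{39}.
\]
Hence $C_u\le43W$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:const}]
By Lemma \ref{lem:scores} and Theorem \ref{thm:const},
\[
W(\beta)\le C(\beta)\le C(\beta')\le43\,d\,W(\beta').
\]
For $d\ge2$, the lower bound follows from Theorem \ref{thm:main}(a) with $k=d$ and $(w_1,w_2)=(d,1)$.

For $d=1$, take the construction for Theorem \ref{thm:main}(a) with $k=m=2$ and $(\beta_1,\beta_2)=(\beta,\beta')$. Add a group of nominal size $A$ and value $A^{3/2}$, with a new status $2$. Give all three statuses the payoff $v/A^{3/2}$, which is the one that status $1$ already has. Since $\beta'>0$, both $x_1$ and $x_2$ are of order $A^2$. So with probability $1-o(1)$ the new group is nonempty and scores entirely below $x_j$, and the proof of \eqref{eq:key} for status $1$ is unchanged. Now $\E[U_0]=o(1)$ and $\E|U_2-1|=o(1)$. As in Step 6,
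\[
W(\beta_j)\to(1-q_j)+\max(q_j,B_j).
\]
Taking $B_1,B_2$ close to $1$, $q_1$ close to $0$ and $q_2$ close to $1$ makes the ratio $W(\beta)/W(\beta')$ arbitrarily close to $2$.
\end{proof}

\end{document}
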